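# A SHORT PROOF OF THE TRUTH-CONVERGENCE OF FORWARD-LOOKING BAYESIANISM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sterkenburg and de Heide [7] show that their two *forward-looking* open-minded Bayesians retain a grain of the true hypothesis once it is formulated, and weakly merge with it. We derive both conclusions, for both agents, from a single one-step identity for a rescaled posterior. The proof uses neither the Blackwell–Dubins theorem nor martingale convergence, and it bounds the agent's expected total squared error. With martingale convergence added, the same identity also gives the *strong* merger conjectured in [7].

## §1. Introduction.

A Bayesian who gives the true hypothesis a positive prior will almost surely come to predict as that hypothesis does. An *open-minded* Bayesian, in the sense of Wenmackers and Romeijn [8], need not have thought of the truth in advance, since it can adopt hypotheses as the inquiry unfolds. But each newcomer takes probability away from the hypotheses already present, and the newcomers may never stop arriving.

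Sterkenburg and de Heide [7] show that this can destroy convergence to the truth. They propose two *forward-looking* agents, a proto-version and a final version, for which it cannot. Their main result is that both hold a grain of the truth once it is formulated (Theorems 4.11 and 4.13), and so weakly merge with it (Corollaries 4.12 and 4.14). The proof cuts the data into blocks between arrivals, carries a quotient of block probabilities through an induction, bounds the resulting product for each version, and ends with the theorem of Blackwell and Dubins [1]. Their footnote 13 sketches a shorter route, which covers only the final version and still relies on [1].

The closest other work is in online learning. The final version uses the abstention trick of Chernov and Vovk [2] for the specialists of Freund et al. [3], and its grain inequality is a form of the regret bound of Mourtada and Maillard [5, §4.2]. Yang-Zhao, Ng and Hutter [10, Theorem 2] combine that trick with relative entropy to bound the squared errors of a reinforcement learner that receives new models.

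Our proof follows a single number, the posterior of the truth, on a scale chosen so that new arrivals leave it unchanged. This number never exceeds 1, and each outcome multiplies it by the ratio of the true to the predicted probability. Multiplying these ratios gives the grain of truth. Averaging their logarithms gives weak merger.

Section 2 specifies the two agents, and Section 3 contains the entire proof. Section 4 adds the strong merger of the agent's own probabilities, left open in [7, §4.3.3]. That addition is proved in the Appendix, and nothing in Section 3 depends on it.

The individual tools are not new. Updating weights so that the active experts keep their total, and telescoping an expert's log-weight, is the method of [3]. Bounding squared errors by relative entropy is the method of Solomonoff [6]; see Hutter [4, §2]. Our contribution is to bring both agents under one identity, from which the whole result of [7], and its conjectured strengthening, follow directly.

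## §2. The forward-looking open-minded Bayesians.

We recall the framework of [7] (Section 2.1), the proto-version (Section 2.2), and the final version (Section 2.3).

***2.1. Formal framework.*** Let $E_t\in\{0,1\}$ be the $t$-th outcome, and $E^t$ the sequence of the first $t$ outcomes. We identify $E^t$ with the set of infinite streams that extend it. A *hypothesis* is a Borel probability measure on $\{0,1\}^\omega$, and the data are generated by the true hypothesis $H^*$.

A *hypothesis and posterior scheme* assigns to $E^t$ a finite hypothesis set $\Theta_t$ and a posterior distribution $w_t$ over it. The set $\Theta_{t+1}$ is $\Theta_t$ plus at most one new hypothesis, and the members of $\Theta_0$ count as arriving at time 0. A hypothesis that arrives at time $r$ is used only through its conditional measure $H(\cdot\mid E^r)$. Arrivals, and the probabilities assigned to them, may depend on the data so far in any way. We suppress this dependence in the notation.

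The agent's probabilities at time $t$, and its *completed agent measure*, are given by

$$P_t(\cdot):=\sum_{H\in\Theta_t}w_t(H)\,H(\cdot\mid E^t),\qquad P^\infty(E^n):=\prod_{t<n}P_t(E_{t+1}).\tag{1}$$

Bayesian updating is undefined after an outcome of predictive probability 0. The agent is therefore specified on the sequences with $P^\infty(E^t)>0$, which we call *admissible*. As usual, a product with a zero factor is zero even if another factor is undefined.

***2.2. The proto-version.*** This agent [7, §4.2.1] starts with a strictly positive $w_0$. It gives a hypothesis arriving at time $t\ge1$ a posterior $p_t>0$; put $p_t=0$ if none arrives. The earlier hypotheses are updated and then make room:

$$w_{t+1}(H)=(1-p_{t+1})\,\frac{w_t(H)\,H(E_{t+1}\mid E^t)}{P_t(E_{t+1})}\qquad(H\in\Theta_t).\tag{2}$$

There are constants $c\in(0,1)$ and $d>0$ such that, on every stream, each $p_t\le c$ and $\sum_t p_t\le d$.

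***2.3. The final version.*** This agent [7, §4.3.1] gives each hypothesis, on arrival, a prior $\pi(H)>0$. The prior is taken from a catch-all, which is left with $\tau_t:=1-\sum_{H\in\Theta_t}\pi(H)\ge0$. A hypothesis that arrives at time $r$ is credited with the agent's own probability for the earlier data. Thus, for $t\ge r$, its likelihood and posterior are

$$L_t(H):=P^\infty(E^r)\,H(E^t\mid E^r),\qquad w_t(H)\propto\pi(H)\,L_t(H).\tag{3}$$

## §3. Truth-convergence.

From here on, fix either version, any scheme for it, and any $H^*$. We first rescale the posterior (Section 3.1), then deduce the two guarantees (Section 3.2), and finally compare with the earlier arguments (Section 3.3).

***3.1. Rescaling the posterior.*** The factor $1-p_{t+1}$ in (2) is there only to keep the total weight equal to 1. It disappears if we start with a smaller total and let each newcomer *add* its weight. The forward-looking constraints ensure that the total can then be kept at most 1.

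LEMMA 3.1. *There are numbers $s_t\in(0,1]$, determined by $E^t$ and nondecreasing in $t$, such that the weights $v_t(H):=s_t\,w_t(H)$ satisfy*

$$v_{t+1}(H)\,P_t(E_{t+1})=v_t(H)\,H(E_{t+1}\mid E^t)\tag{4}$$

*for every admissible $E^t$, every $H\in\Theta_t$, and every outcome $E_{t+1}$.*

*Proof.* If $P_t(E_{t+1})=0$, both sides vanish by (1). So we need only consider admissible sequences.

For the proto-version, take
$$s_t:=\frac{(1-c)^{d/c}}{\prod_{k=1}^t(1-p_k)}.$$
Then (4) is (2). Concavity of the logarithm gives $1-p\ge(1-c)^{p/c}$ for $p\in[0,c]$, so $s_t\le1$.

For the final version, take $v_t(H):=\pi(H)L_t(H)/P^\infty(E^t)$. By (3) this equals $s_tw_t(H)$, where $s_t$ is the total weight. The next outcome multiplies the numerator by $H(E_{t+1}\mid E^t)$ and the denominator by $P_t(E_{t+1})$, which gives (4). Summing (4) over $\Theta_t$ shows that the old hypotheses keep their total weight. Each hypothesis arrives with weight $\pi(H)$, so $s_t=\sum_{H\in\Theta_t}\pi(H)\le1$. □

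***3.2. Verification.*** Say that *the truth is available* at an admissible $E^m$ if $H^*\in\Theta_m$ and $H^*(E^m)>0$. The last condition just ensures that we can condition $H^*$ on $E^m$.

THEOREM 3.2 ([7], Theorems 4.11 and 4.13). *If the truth is available at $E^m$, then the completed agent measure conditional on $E^m$ holds a grain of the truth. Specifically, $a:=v_m(H^*)$ is positive, and for all $E^n$ extending $E^m$,*

$$P^\infty(E^n\mid E^m)\ge a\,H^*(E^n\mid E^m).$$

*Proof.* For any admissible $E^t$, any $H\in\Theta_t$, and any extension $E^n$, iterating (4) gives

$$v_n(H)\,P^\infty(E^n\mid E^t)=v_t(H)\,H(E^n\mid E^t).\tag{5}$$

(From the first outcome of predictive probability 0 onwards, if there is one, both sides vanish.) Take $H=H^*$ and $t=m$, and use $v_n(H^*)\le1$. To see that $a>0$, apply (5) from the arrival of $H^*$, when its weight is positive, to time $m$. □

Now let $\delta_t:=|P_t(1)-H^*(1\mid E^t)|$ be the agent's one-step error, which is the same for the outcome 0.

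THEOREM 3.3 (cf. [7], Corollaries 4.12 and 4.14). *If the truth is available at $E^m$, then, with expectation under $H^*(\cdot\mid E^m)$,*

$$\mathbb E\sum_{t\ge m}\delta_t^2\le\frac12\ln\frac1{v_m(H^*)}.\tag{6}$$

*Consequently, $H^*$-almost surely, if $H^*$ is formulated then $\delta_t\to0$.*

*Proof.* Write $v_t:=v_t(H^*)$. By (5), every extension $E^t$ of $E^m$ with positive $H^*$-probability is admissible and has $v_t>0$. At such an $E^t$ put $x:=H^*(1\mid E^t)$ and $y:=P_t(1)$. By (4), and since $u(1-u)\le1/4$,

$$\mathbb E\Big[\ln\frac{v_{t+1}}{v_t}\;\Big|\;E^t\Big]=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}=\int_x^y\frac{u-x}{u(1-u)}\,du\ge2\delta_t^2.$$

(The last two steps are the usual proof of Pinsker's inequality.) Taking expectations and summing over $m\le t<n$, we obtain

$$2\,\mathbb E\sum_{t=m}^{n-1}\delta_t^2\le\mathbb E\ln v_n-\ln v_m\le-\ln v_m.$$

This proves (6). Hence, almost surely on $E^m$, the series is finite and $\delta_t\to0$. There are only countably many $E^m$, and those with $H^*(E^m)=0$ together form a null set, so the last claim follows. □

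***3.3. Discussion.*** This completes the proof of the main result of [7], with no loss in the constants. For the proto-version our grain is at least $(1-c)^{d/c}\,w_m(H^*)$, which exceeds the $e^{-d/(1-c)}\,w_m(H^*)$ obtained there. For the final version, the grain at the arrival of $H^*$ is $\pi(H^*)$. In that case (6) is the bound of Solomonoff [6] for a standard Bayesian who gives the truth the prior $\pi(H^*)$.

Compared with the proof in [7], there are no blocks and no induction on block probabilities, because (4) reads the same whether or not a hypothesis arrives. Our computation of $s_t$ for the final version is the identity of footnote 13 of [7] in another form. Stating it as (4) lets one argument serve both versions, and lets a telescoping sum replace the Blackwell–Dubins theorem. Compared with the reductions to specialists in [5, 10], we need no pool of future hypotheses, no surrogate forecasts for its absent members, and no separate regret theorem.

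## §4. Beyond weak merger.

Sterkenburg and de Heide also obtain the strong merger of $P^\infty$. This does not by itself give the strong merger of the agent, because $P^\infty(\cdot\mid E^t)$ anticipates hypotheses that $P_t$ knows nothing about. They conjecture that the agent strongly merges nonetheless, and this is correct for both versions.

THEOREM 4.1. *For either version and any scheme, $H^*$-almost surely,*

$$H^*\text{ is formulated}\implies\sup_{A\text{ Borel}}\big|P_t(A)-H^*(A\mid E^t)\big|\xrightarrow{t\to\infty}0.$$

*The same holds with $P^\infty(\cdot\mid E^t)$ in place of $P_t$.*

*Proof.* See the Appendix. □

The obstacle described in [7, footnote 14] is that substantial weight may keep being spent on branches just off the actual stream. The proof bounds the agent's error in terms of the expected future movement of $s_t$ and $v_t(H^*)$, which takes these branches into account. Both quantities are bounded and almost surely convergent, so this expected movement almost surely tends to zero.

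## §5. Conclusion.

On a suitable scale, a forward-looking Bayesian never takes weight from an old hypothesis to pay for a new one. The weight of the truth then responds only to the data, and in expectation its logarithm rises by at least twice the squared error of each prediction. Since the weight is bounded, the errors must die out. As in [7], the exceptional null set may depend on the scheme. Proposition 4.9 of that paper shows that such dependence already arises for standard Bayesians.

## §6. Appendix: Proof of Theorem 4.1.

We use Doob's theorem that a bounded supermartingale converges almost surely [9, §11.5]. The treatment of $Y_t$ below follows an idea of Blackwell and Dubins [1].

***6.1. Notation.*** As in Theorem 3.3, it suffices to fix an $E^m$ at which the truth is available, and to prove convergence almost surely under $Q:=H^*(\cdot\mid E^m)$. Write $P:=P^\infty(\cdot\mid E^m)$ and $v_t:=v_t(H^*)$ for $t\ge m$. Expectations are now taken under $P$. Call an event *finitary* if it depends on finitely many outcomes. The finitary events form an algebra that generates the Borel sets.

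***6.2. The weights settle down.*** Summing (4) over $E_{t+1}$ shows that $v_t$ is a $P$-martingale in $[0,1]$. So it converges $P$-almost surely to some $v_\infty$. For finitary $A$ and all large $n$, identity (5) gives $v_mQ(A)=\mathbb E[v_n1_A]$. By bounded convergence,

$$v_m\,Q(A)=\mathbb E[v_\infty1_A]$$

for all finitary $A$, and hence for all Borel $A$. It follows that $P$-null sets are $Q$-null, and that $v_\infty>0$ holds $Q$-almost surely.

Define

$$D_t:=\sup_{k,n\ge t}\big(|v_n-v_k|+|s_n-s_k|\big),\qquad Y_t:=\mathbb E[D_t\mid E^t].$$

The sequence $s_t$ is monotone and bounded, so $D_t\in[0,2]$ decreases to 0 $P$-almost surely. Thus $Y_t$ is a bounded nonnegative supermartingale whose mean tends to 0. Its almost sure limit must then be 0, under $P$ and hence under $Q$. We conclude that

$$Y_t/v_t\to0\qquad Q\text{-almost surely}.\tag{7}$$

***6.3. The weights bound the error.*** Fix $E^t$ with $t\ge m$ and $Q(E^t)>0$, and let $E^n$ extend it. Summing (5) over $H\in\Theta_t\subseteq\Theta_n$ gives

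$$s_t\,P_t(E^n)\le s_n\,P(E^n\mid E^t).$$

Multiply by $v_t/s_t$. Since $v_t\le s_t\le s_n$, we obtain

$$v_t\,P_t(E^n)\le(v_t+s_n-s_t)\,P(E^n\mid E^t).\tag{8}$$

Subtracting (5) for $H^*$ leaves

$$v_t\big(P_t(E^n)-Q(E^n\mid E^t)\big)\le(v_t-v_n+s_n-s_t)\,P(E^n\mid E^t).$$

For finitary $A$, take $n$ large and sum over the extensions $E^n$ contained in $A$. This yields $P_t(A)-Q(A\mid E^t)\le Y_t/v_t$. Applying the same to the complement of $A$, we get

$$\big|P_t(A)-Q(A\mid E^t)\big|\le Y_t/v_t.$$

Every Borel set can be approximated by finitary events in the finite measure $P_t+Q(\cdot\mid E^t)$, so this bound holds for all Borel $A$. Together with (7), it proves the first claim. For the second, note that (8) holds trivially with $P(\cdot\mid E^t)$ in place of $P_t$, and the rest of the argument is unchanged. □
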